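# Matching Every Tunstall Code with One Dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a single complete and proper variable-to-fixed length dictionary must be if, for every memoryless source on a fixed $k$-letter alphabet, its mean segment length is to be at least that of the size-$M$ Tunstall code designed for that source. The known model cost of universal coding suggests a size of order $M(\log M)^{(k-1)/2}$. We show that this is correct exactly when $k\ge4$. The order is $M(\log M)^{2/3}$ for binary sources and $M\log M\log\log M$ for ternary sources. For every $k$ we find the leading constant, both for this problem and for the size of the union of all Tunstall trees. We also show that if a fraction $\eta$ of the mean length may be lost, the required size has order $M\eta^{-k/3}$, for all $\eta$ between a constant multiple of $\log\log M/\log M$ and $1/2$.

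## 1 Introduction

A variable-to-fixed (V-F) length code cuts its input into segments taken from a dictionary and transmits their indices. For a given dictionary size $M$, longer segments mean better compression. When the source is memoryless and known, Tunstall's dictionary [1] maximizes the mean segment length. Its asymptotics for a fixed source have been obtained by analytic and renewal methods [2, 3].

Universal V-F codes were developed by Lawrence [4], Krichevsky and Trofimov [5], and Tjalkens and Willems [6], and for Markov sources in [7]. For a $d$-dimensional exponential family with compact parameter set, Iri and Kosut [8] obtain the $\epsilon$-coding rate to third order, with model cost $H\frac d2\frac{\log\log M}{\log M}$, where $H$ is the entropy. For $d=1$ this agrees with the average redundancy in [6]. A lossy counterpart appears in [9].

This model cost amounts to enlarging the dictionary by a factor $(\log M)^{d/2}$. It is natural to ask whether that enlargement really makes one dictionary as good as every Tunstall dictionary. The results above do not answer this. Compactness in [8] excludes sources of very low entropy, and an additive measure of redundancy gives such sources little weight, because their model cost is multiplied by $H$.

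We answer the question for the class of all memoryless sources on $k=d+1$ letters. The necessary and sufficient enlargement factor is asymptotic to an explicit constant times

$$
(\log M)^{2/3}\quad(k=2),\qquad \log M\,\log\log M\quad(k=3),\qquad (\log M)^{d/2}\quad(k\ge4).
$$

The exponent $2/3$ survives a relative loss in mean length of any constant times $\log\log M/\log M$. A fixed relative loss $\eta$ can be achieved, for all sources at once, with an enlargement of order $\eta^{-k/3}$ that does not depend on $M$, and this order is optimal.

Here is the reason for these exponents. If the rare letters have total probability $e^{-u}$, a Tunstall segment contains about $m=(\log M)/u$ of them. Given $m$, the self-information of a sequence fluctuates by about $\sqrt m$, while one more rare letter adds about $u$. So for $m<(\log M)^{2/3}$, different values of $m$ need nearly disjoint parts of the dictionary. Each value needs about $m^{(k-2)/2}$ parts of size $M$, for a total of $(\log M)^{k/3}$ parts. This exceeds $(\log M)^{(k-1)/2}$ for $k=2$ and ties with it for $k=3$.

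In fixed-to-variable length coding, by contrast, the coefficient $d/2$ holds on the whole simplex [10]. Several of our tools come from that setting. Minimizing a rank over sources parallels Shtarkov's maximization of likelihood [11]. Averaging the converse over a Jeffreys-type prior, and the factor $e^{d/2}$ between worst-case and average criteria, are familiar from [12, 13]. Defining a dictionary by a threshold on sequence complexity follows [4–8].

Sec. 2 states the problem, Sec. 3 describes the code, and Sec. 4 gives the results. Sec. 5 contains the preliminary estimates. Achievability and the converses are proved in Secs. 6 and 7, and Sec. 8 concludes.

## 2 Problem Statement

Fix $\mathcal X=\{0,\dots,d\}$ with $k=d+1\ge2$. Let $\mathcal P$ be the set of distributions on $\mathcal X$ with positive entries. For a finite string $x$, let $p(x)$ be its i.i.d. probability, and let $p(S)=\sum_{x\in S}p(x)$. Logarithms are natural. The letters $c,C$ denote positive constants whose values may change.

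A *tree* is a finite, nonempty, prefix-closed set $S$ of strings. Trees are exactly the sets of internal nodes of complete and proper dictionaries, and the dictionary of $S$ has $d|S|+1$ segments. The length of the first segment equals the number of prefixes of the input that lie in $S$. Its mean is therefore $p(S)$.

Let $t_1(p)\ge t_2(p)\ge\cdots$ be the probabilities of all finite strings. A *Tunstall tree* of size $N$ consists of $N$ most probable strings, with ties broken arbitrarily. It has $M=dN+1$ segments and the optimal mean length $V_N(p)=\sum_{j\le N}t_j(p)$. We study

$$
N^*(\eta)=\min\{|S|:\ S\text{ is a tree and }p(S)\ge(1-\eta)V_N(p)\text{ for all }p\in\mathcal P\}
$$

as $N\to\infty$. We also study $U_N$, the union of all Tunstall trees of size $N$. It is the smallest tree whose first segment is at least as long as that of each of these trees on every input.

Throughout, $L=\log N$. For a source $p$, put

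$$
l_i=-\log p_i,\quad I_p(x)=-\log p(x),\quad H=H(p)=\sum_i p_il_i,\quad \gamma_N=-\log t_N(p),
$$

and let $\theta=1-\max_ip_i$ and $u=\log(1/\theta)$. Note that $u\ge\log(k/d)$.

A string $x$ has length $n$, letter counts $n_i$, empirical distribution $\hat p$ and type class $T_x$. Put

$$
m(x)=n-\max_i n_i,\qquad \Phi(x)=nH(\hat p),\qquad \Delta(x,p)=I_p(x)-\Phi(x)=nD(\hat p\|p).
$$

Where convenient, we relabel the letters so that $0$ is the most probable, or the most frequent.

## 3 Minimum Rank Code

Define the rank of $x$ under $p$, and its minimum rank, by

$$
r_p(x)=|\{y:p(y)>p(x)\}|,\qquad r(x)=\min_{p\in\mathcal P}r_p(x).
$$

Then $U_N=\{x:r(x)<N\}$. Given weights $w:\mathcal P\to(0,1]$, the *Minimum Rank code* is

$$
S(w)=\{x:\ r_p(x)<w(p)N\text{ for some }p\in\mathcal P\}.
$$

Since a proper prefix has smaller rank under every source, $S(w)$ is a tree. It is contained in $S(1)=U_N$. All our achievability results come from choosing $w$.

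## 4 Main Results

For $a>0$, let $\zeta(a)=\sum_{j\in\mathbb Z}e^{-a^2j^2/2}$, and let $\pi_a(j)=e^{-a^2j^2/2}/\zeta(a)$ be the discrete Gaussian distribution.

**Theorem 1.** *For fixed $k$, as $N\to\infty$,*

$$
|U_N|\sim A_kN\Lambda,\qquad N^*(0)\sim B_kN\Lambda,
$$

*where $\Lambda$ and the finite positive constants $A_k,B_k$ are as follows.*

| | $\Lambda$ | $A_k$ | $B_k$ |
|---|---|---|---|
| $k=2$ | $L^{2/3}$ | $\frac43\int_0^\infty a^{-5/3}\zeta(a)^{-1}\,da$ | $\frac43\int_0^\infty a^{-5/3}e^{-H(\pi_a)}\,da$ |
| $k=3$ | $L\log L$ | $1/2$ | $1/(2e)$ |
| $k\ge4$ | $L^{d/2}$ | $\int_{\mathcal P}(2\pi H(p))^{-d/2}\prod_{i=0}^dp_i^{-1/2}\,dp_1\cdots dp_d$ | $e^{-d/2}A_k$ |

**Theorem 2.** *There are constants $c,C,C_0,N_0$, depending only on $k$, such that for $N\ge N_0$ and $C_0(\log L)/L\le\eta\le1/2$,*

$$
cN\eta^{-k/3}\le N^*(\eta)\le CN\eta^{-k/3}.
$$

**Example.** For binary sources, $A_2\approx3.24$ and $B_2\approx2.38$. The smallest dictionary that matches all size-$M$ Tunstall codes in mean length has size $M'$ with

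$$
\log M'=\log M+\tfrac23\log\log M+\log B_2+o(1).
$$

By Theorem 2 and monotonicity in $\eta$, the coefficient of $\log\log M$ is still $2/3+o(1)$ when $\eta=O(\log\log M/\log M)$.

**Remark.** In the spirit of the $\epsilon$-coding rate of [8], one may ask to match every quantile of the Tunstall segment length, for every source. This implies matching the mean, and $U_N$ achieves it. Hence the smallest such tree also has size of order $N\Lambda$.

## 5 Preliminary Results

We use three elementary bounds:

$$
|\{y:p(y)\ge p(x)\}|\le1+kr_p(x),\quad\text{and so}\quad |T_x|\le1+kr(x); \tag{1}
$$

$$
|\{y:I_p(y)\le\gamma\}|\le e^\gamma(1+\gamma/\theta)\qquad(\gamma\ge0); \tag{2}
$$

$$
\frac1{kj}\le t_j(p)\le\frac1{j\min_ip_i}. \tag{3}
$$

For (1), each nonempty string counted has a parent that is strictly more probable than $x$. For (2), lengths are at most $\gamma/\theta$, and each length contributes at most $e^\gamma$ strings. For (3), the $dj+1$ segment probabilities of a Tunstall tree of size $j$ sum to one and lie in $[t_j\min_ip_i,\,t_j]$. We also use Stirling's formula in the form

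$$
\log|T_x|=\Phi(x)+\tfrac12\log n-\tfrac12\sum_{i:\,n_i>0}\log n_i+O(1). \tag{4}
$$

### 5.1 A uniform bound on the minimum rank

**Lemma 1.** *If $0$ is a most frequent letter of $x$ and $m=m(x)\ge1$, then*

$$
1+r(x)\ge c\,|T_x|\,\frac nm\cdot\frac{\prod_{i\ge1}\sqrt{n_i+1}}{\min\{1+\log(n/m),\sqrt m\}},
$$

*where $c$ depends only on $k$.*

*Proof.* Let $\mathcal B$ be the set of integer vectors with $0\le v_0\le n_0/(2\sqrt m)$ and $0\le v_i\le\sqrt{n_i}/2$ for $i\ge1$. Then $|\mathcal B|\ge c(n/\sqrt m)\prod_{i\ge1}\sqrt{n_i+1}$. Put $\hat l_i=\log(n/n_i)$, omitting letters that do not occur.

For $v\in\mathcal B-\mathcal B$, let $y$ have counts $n_i+v_i$, and let $n'\ge n/2$ be its length. The chi-square bound on divergence gives

$$
\Delta(y,\hat p)\le\sum_i\frac{(v_i-\hat p_i\sum_jv_j)^2}{n'\hat p_i}=O(1).
$$

Indeed, $|\sum_jv_j|\le Cn/\sqrt m$, so the numerator is $O(n_i)$ for $i\ge1$. The quantities being squared sum to zero, so the numerator for $i=0$ is $O(m)=O(n_0)$. Since $\Phi(y)=\Phi(x)+\langle v,\hat l\rangle-\Delta(y,\hat p)$, (4) gives $|T_y|\ge c|T_x|e^{\langle v,\hat l\rangle}$.

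On $\mathcal B$ we have

$$
\langle v,\hat l\rangle=(v_1+\dots+v_d)\log(n/m)+O(\sqrt m),
$$

because $\hat l_0\le m/n_0$ and $\sqrt{n_i}\log(m/n_i)\le\sqrt m$. The integer $v_1+\dots+v_d$ is $O(\sqrt m)$. These values are therefore covered by $C\sqrt m\min\{1+\log(n/m),\sqrt m\}$ unit intervals. Take the interval that receives the most vectors, and subtract one of its vectors from all of them. This gives at least

$$
\frac{c|\mathcal B|}{\sqrt m\,\min\{1+\log(n/m),\sqrt m\}}
$$

vectors $v\in\mathcal B-\mathcal B$ with $|\langle v,\hat l\rangle|\le1$.

For each such $v$, both types $(n_i+v_i)$ and $(n_i-v_i)$ have at least $c|T_x|$ strings. Whatever $p$ is, the strings of one of these two types have probability at least $p(x)$. Each type arises at most twice, so (1) finishes the proof. ∎

**Corollary 1.** *Let $N\ge2$. Fix a most frequent letter and the other counts $n_1,\dots,n_d$, with sum $m\ge1$. The number of such strings in $U_N$ is at most*

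$$
CN\min\{L/m,\sqrt m\}\prod_{i\ge1}(n_i+1)^{-1/2},
$$

*and each of them satisfies $m(1+\log(n/m))\le CL$. Consequently,*

$$
|\{x\in U_N:m(x)=m\}|\le CNm^{d/2-1}\min\{L/m,\sqrt m\},\qquad |U_N|\le CN\Lambda. \tag{5}
$$

*The last bound is for large $N$.*

*Proof.* By (1), $(n/m)^m\le|T_x|\le kN$. Together with $n/m\ge k/d$, this gives $m(1+\log(n/m))\le CL$. Now take a longest such string $x$. The strings with the same $n_1,\dots,n_d$ and length at most $n$ number $|T_x|(n+1)/(m+1)$, and Lemma 1 bounds this quantity. Summing over the counts, and then over $m\le CL$, gives (5). Strings with $m=0$ contribute at most $kN$, since $r(x)\ge n$. ∎

### 5.2 Local asymptotics

The sources that dominate (5) are described by their *shape* $\sigma_N(p)$, a point of a space $\Omega$.

- For $k=2$, the shape consists of the most probable letter and $a=\sqrt{u^3/L}\in(0,\infty)$.
- For $k=3$, it consists of the most probable letter, $\beta=\log u/\log L\in(0,1/3)$, and $q=p_1/\theta\in(0,1)$. It is undefined if $\beta$ is outside this interval.
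- For $k\ge4$, it is $p$ itself, and $\Omega=\mathcal P$.

From now on sources and strings may depend on $N$, and we pass to subsequences freely. A sequence of sources is *admissible* if its shape converges in $\Omega$. For $k\le3$ we also call it *regular*. For $k\ge4$ we call it regular if, in addition, the limiting $l_i$ are not all rational multiples of one number. This excludes countably many limits.

Bounds that hold along all admissible sequences hold uniformly on compact sets of shapes. For $k\le3$ an admissible source has $H\sim\theta u$. For every $k$ it satisfies

$$
\max_il_i=O(L^{1/3}),\quad H/\theta=O(L^{1/3}),\quad Lp_i/H\ge cL^{2/3},\quad \gamma_N\sim L, \tag{6}
$$

where the last relation follows from (2) and (3).

A sequence of strings is admissible (or regular) if $\hat p$ is, and $\Phi(x)\sim L$. The condition on $\Phi$ is automatic when $\hat p$ is admissible and $r(x)\asymp N$. The lower bound follows from (2) applied to $\hat p$. The upper bound follows from (1), (4) and $m\le C\Phi$.

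Define

$$
Y=Y_p(x)=\left(\frac{n_i-np_i}{\sqrt{Lp_i/H}}\right)_{i\in\mathcal X}.
$$

This vector is orthogonal to $(\sqrt{p_i})$, and we identify that hyperplane isometrically with $\mathbb R^d$. By Cauchy–Schwarz,

$$
|nH-I_p(x)|\le|Y|\sqrt{L\max_il_i}. \tag{7}
$$

Suppose that $x$ is admissible and $\Delta(x,p)=O(1)$, or that $p$ is admissible, $I_p(x)\sim L$ and $Y=O(1)$. In either case $p_i/\hat p_i\to1$ for all $i$. Thus both $x$ and $p$ are admissible, with the same limiting shape, and Taylor expansion gives

$$
H(p)\sim H(\hat p),\qquad \Delta(x,p)=|Y|^2/2+o(1). \tag{8}
$$

For $k=2$, the identity $I_p(x)=nH+(n_1-np_1)(l_1-l_0)$ gives

$$
Y=a_N\Big(n_1-\frac{p_1I_p(x)}H\Big),\qquad a_N=\frac{H}{l_0\sqrt{Lp_0p_1/H}}\to a. \tag{9}
$$

So near a given level of $I_p$, the variable $Y$ stays discrete in the limit.

Given a threshold $\gamma\sim L$, put $s=I_p(x)-\gamma$, and define the window

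$$
\mathcal W=\{x:|s|\le\log^2L,\ |Y|\le\log L\}.
$$

For $k=2$, assume that $p_1\gamma/H\to\tau$ modulo $1$, and put $\lambda_\tau=a\sum_{j\in\mathbb Z}\delta_{a(j-\tau)}$. We call $\tau$ the *phase*. A bounded change in $\gamma$ does not affect it. For $k\ge3$, put $\tau=0$ and let $\lambda_0$ be Lebesgue measure on $\mathbb R^d$. Let $\varphi$ be the standard normal density on $\mathbb R^d$, and let $\Gamma_\tau=\int\varphi\,d\lambda_\tau$.

**Lemma 2.** *Let $p$ be admissible and $\gamma\sim L$.*

*(a) $H\,p\{s\le\log^2L,\ |Y|>\log L\}\to0$.*

*(b) $H\,p(\mathcal W\cap\{|s-s_0|\le1,\ |Y-Y_0|\le1\})\le Ce^{-|Y_0|^2/4}$, uniformly in $s_0,Y_0$.*

*If $p$ is regular, the following also hold.*

*(c) Let $h$ be continuous at $(ds\otimes\lambda_\tau)$-almost every point, with $|h(s,Y)|\le C(1+|Y|)^4(1+|s|)^{-2}$. Then*

$$
H\sum_{x\in\mathcal W}p(x)h(s,Y)\to\iint h(s,Y)\varphi(Y)\,ds\,d\lambda_\tau(Y).
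$$

*(d) Both $|\{x:s<0\}|$ and $|\{x:s\le0\}|$ are asymptotic to $\Gamma_\tau e^\gamma/H$.*

The proof is in Appendix A. Taking $\gamma=\gamma_N$ in (d) gives, for regular $p$,

$$
e^{\gamma_N}\sim NH/\Gamma_\tau. \tag{10}
$$

Let $Z$ have law $\varphi\,d\lambda_0/\Gamma_0$, and set $G=|Z|^2/2$ and $b=\mathbb EG>0$. Then $b=d/2$ for $k\ge3$, and $b=H(\pi_a)-\log\zeta(a)$ for $k=2$. Both $b$ and $\Gamma_0$ are continuous functions of the shape.

**Lemma 3.** *If $x$ is regular, then $r(x)\sim r_{\hat p}(x)\sim\Gamma_0e^{\Phi(x)}/H(\hat p)$. Moreover, $r_p(x)=O(r(x))$ implies $\Delta(x,p)=O(1)$.*

*Proof.* Suppose first that $\Delta(x,p)=O(1)$ and $Y_p(x)\to z$. Apply Lemma 2(d) with $\gamma=I_p(x)$. The measure $\lambda_\tau$ is then $\lambda_0$ translated by $z$, so by (8) and the symmetry of $Z$,

$$
r_p(x)\sim\frac{e^{\Phi+|z|^2/2}}{H}\int\varphi(z+y)\,d\lambda_0(y)=\frac{\Gamma_0e^\Phi}{H}\,\mathbb E\cosh\langle z,Z\rangle. \tag{11}
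$$

The last expectation is at least $1+c|z|^2$.

Now suppose that $\Delta(x,p)\to\infty$, and fix $K>0$. Every vector on the segment from $\hat l$ to $l$ is a positive multiple of the vector $l'$ of a unique source $p'$, which varies continuously along the segment. Choose $p'$ with $\Delta(x,p')=K$. If $\langle v,l'\rangle<0$ and $\langle v,\hat l\rangle\ge0$, then $\langle v,l\rangle<0$. Applying this to differences of count vectors, and using (11),

$$
r_p(x)\ge r_{p'}(x)-r_{\hat p}(x)\ge(cK-o(1))\,r_{\hat p}(x).
$$

Since $K$ is arbitrary, the second claim follows. In particular, a source that minimizes the rank has bounded $\Delta$, and (11) gives the first claim. ∎

From now on, $s$ and $\mathcal W=\mathcal W_p$ refer to $\gamma=\gamma_N(p)$. For regular $p$, (8), (10) and Lemma 3 give, uniformly for bounded $(s,Y)$,

$$
\frac{r(x)}N\sim\frac{r_{\hat p}(x)}N\sim\frac{\Gamma_0}{\Gamma_\tau}\,e^{s-|Y|^2/2}. \tag{12}
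$$

For sources and strings that are only admissible, we still have

$$
e^{\gamma_N}\asymp NH,\qquad r(x)\asymp e^{\Phi(x)}/H(\hat p). \tag{13}
$$

This is new only for $k\ge4$, where it follows from (3), (4) and Lemma 1.

### 5.3 The distribution of minimum ranks

We define a measure $\mu_N$ on sources. For $k\ge3$, let

$$
d\mu_N=\Big(\frac L{2\pi H}\Big)^{d/2}\prod_{i=0}^dp_i^{-1/2}\,dp_1\cdots dp_d.
$$

For $k=2$, let $J(p)=p_1\log(NH)/H$. On $\{p_1\le1/2,\ NH>1\}$ this is strictly increasing in $p_1$, because both $H$ and $p_1/H$ are. Let $\mu_N$ put mass $1/\zeta(a)$ on each source in this range for which $J(p)$ is an integer, and on its mirror image. By (13), admissible sequences of these atoms have phase $0$.

The image of $\mu_N/\Lambda$ under $\sigma_N$ converges vaguely on $\Omega$ to the measure

$$
d\omega=\begin{cases}
\frac23a^{-5/3}\zeta(a)^{-1}\,da&(k=2,\text{ for each most probable letter}),\\[2pt]
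\big(2\pi\sqrt{q(1-q)}\big)^{-1}d\beta\,dq&(k=3,\text{ for each most probable letter}),\\[2pt]
(2\pi H)^{-d/2}\prod_ip_i^{-1/2}\,dp&(k\ge4).
\end{cases}
$$

For $k=2$ this follows from $J\sim L/u=(L/a)^{2/3}$. For $k=3$ it follows from $H\sim\theta u$, $dp_1dp_2=\theta^2\,du\,dq$ and $du/u=\log L\,d\beta$. In all cases,

$$
\omega(\Omega)=A_k,\qquad\int e^{-b}\,d\omega=B_k. \tag{14}
$$

**Lemma 4.** *(a) If $x$ is admissible and $r(x)\asymp N$, the image of $e^{-\Delta(x,p)}\mu_N(dp)$ under $p\mapsto\Delta(x,p)$ converges vaguely on $[0,\infty)$ to the law of $G$.*

*(b) For compact $\mathcal K\subset\Omega$, all large $N$ and every string $x$,*

$$
\int\mathbf 1\{\sigma_N(p)\in\mathcal K,\ x\in\mathcal W_p\}\,e^{-|Y_p(x)|^2}\,d\mu_N(p)\le C_{\mathcal K}.
$$

*Proof.* Let $k\ge3$. In both parts, (6)–(8) give $p_i\sim\hat p_i$ and $n\sim L/H$ uniformly over the relevant sources. In the coordinates $z_i=\sqrt n(p_i-\hat p_i)/\sqrt{\hat p_i}$ we have $d\mu_N\sim(2\pi)^{-d/2}dz$ and $|Y|\sim|z|$. Both claims follow.

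Let $k=2$. By (13), the relevant sources have $I_p(x)=\log(NH)+O(\log^2L)$. Since $p_1/H=O(L^{-1/3})$, (9) becomes $Y=a_N(n_1-J(p)+o(1))$. Summing over integer values of $J$ gives (b). For (a), the set $\{p:\Delta\le K\}$ is an interval on which $Y$ runs continuously between $\pm\sqrt{2K}+o(1)$. The atoms in it lie at $Y=aj+o(1)$, one for each integer $j$ in range, and have mass $(1+o(1))/\zeta(a)$. ∎

We will use bounded convergence for varying measures in the following standard form. Suppose that $\nu_N\to\nu$ vaguely, and that the functions $f_N$ are uniformly bounded and vanish outside one compact set. Suppose also that, for $\nu$-almost every $z$, we have $f_N(z_N)\to f(z)$ whenever $z_N\to z$ with $z_N$ in the support of $\nu_N$. Then $\int f_N\,d\nu_N\to\int f\,d\nu$. The one-sided version with $\limsup$ holds as well. Both follow from the Skorokhod representation.

**Lemma 5.** *Let $\nu_N$ give mass $1/(N\Lambda)$ to the point $(\sigma_N(\hat p),r(x)/N)$ for each string $x$. Then $\nu_N\to\omega\otimes d\rho$ vaguely on $\Omega\times(0,\infty)$. Moreover, for each $\delta>0$, one compact subset of this space contains the points of all but $\delta N\Lambda$ strings of $U_N$, for all large $N$.*

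*Proof.* By (5), applied to multiples of $N$, the $\nu_N$ are uniformly bounded on compact sets. Let $\nu$ be a limit point. Take continuous, compactly supported functions $\psi$ on $\Omega\times(0,\infty)$ and $f$ on $[0,\infty)$, with $\mathbb Ef(G)>0$. We evaluate

$$
\frac1{N\Lambda}\sum_x\int\psi\big(\sigma_N(\hat p),r(x)/N\big)\,f(\Delta)e^{-\Delta}\,d\mu_N(p)
$$

in two ways. Integrating first and using Lemma 4(a) gives the limit $\mathbb Ef(G)\int\psi\,d\nu$.

Now sum first. By (8) and (13), the contributing sources have shapes in a compact set, and the contributing strings have bounded $(s,Y)$. Insert $1=p(x)e^{\gamma_N+s}$. By Lemma 2(b), the sum divided by $N$ is uniformly bounded. For regular $p$ in the support of $\mu_N$, with limiting shape $\sigma$, Lemma 2(c), (10) and (12) show that it tends to

$$
\frac1{\Gamma_0}\iint\psi\big(\sigma,e^{s-|Y|^2/2}\big)e^{s-|Y|^2/2}f\big(|Y|^2/2\big)\varphi(Y)\,ds\,d\lambda_0=\mathbb Ef(G)\int\psi(\sigma,\rho)\,d\rho.
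$$

Integrating against $\omega$ shows that $\nu=\omega\otimes d\rho$.

For the last claim, fix a small $\xi>0$ and discard the following strings from $U_N$:

- those with $r(x)<\xi N$;
- those with $m$ outside $[\xi L^{2/3},L^{2/3}/\xi]$ if $k=2$, outside $[L^{2/3+\xi},L^{1-\xi}]$ if $k=3$, or below $\xi L$ if $k\ge4$;
- those with $\min_{i\ge1}n_i<\xi m$.

Summing the bounds of Corollary 1 shows that at most $(C\sqrt\xi+o(1))N\Lambda$ strings are discarded. The remaining strings satisfy $\log(n/m)\asymp L/m$. The upper bound is in Corollary 1. The lower bound follows from (2) for $\hat p$, together with $\Phi\le m(\log(n/m)+1+\log d)$. Their shapes therefore lie in a compact set. ∎

Lemma 5, (5) and (14) show that $A_k<\infty$ and $|U_N|\sim A_kN\Lambda$. This is the first assertion of Theorem 1.

The second assertion needs to know which phase is least favorable. The following lemma is proved in Appendix B.

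**Lemma 6.** *For every phase $\tau$,*

$$
\log\frac{\Gamma_\tau}{\Gamma_0}+\frac1{\Gamma_\tau}\int\frac{|Y|^2}2\varphi\,d\lambda_\tau\ge b.
$$

### 5.4 Decomposition by the number of rare letters

The estimates in this subsection are used for Theorem 2, and their constants depend only on $k$.

Let $0$ be a most probable letter, and let $\mathcal A_j$ be the set of strings with exactly $j$ nonzero letters. Then $p(\mathcal A_j)=1/\theta$, so $\mathbb P_j=\theta p$ is a probability measure on $\mathcal A_j$. Under it, a string consists of $j+1$ independent geometric runs of zeros, separated by $j$ independent letters with law $q_i=p_i/\theta$.

One run together with one nonzero letter has mean information $\kappa=H/\theta$, where $u\le\kappa\le u+C$. The information of a run has variance $l_0^2p_0/\theta^2\asymp1$ and tail at most $e^{-y}$. The information of a nonzero letter, less $u$, has tail at most $de^{-y}$. Let $Q$ be the standard normal tail. The Berry–Esseen and Bernstein inequalities give, with a variance $v\asymp1$,

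$$
\big|\mathbb P_j(I_p\le j\kappa-y)-Q(y/\sqrt{jv})\big|\le C/\sqrt j\qquad(j\ge1,\ y\in\mathbb R), \tag{15}
$$

$$
\mathbb P_j(|I_p-j\kappa|\ge y)\le C\exp\big(-c\min\{y^2/(j+1),y\}\big)\qquad(j,y\ge0). \tag{16}
$$

Applying Berry–Esseen to the runs alone gives

$$
\mathbb P_j\big(I_p\in[y,y+1]\ \big|\ \text{the nonzero letters}\big)\le C/\sqrt{j+1}. \tag{17}
$$

**Lemma 7.** *Let $\bar m=\gamma_N/u$. If $\bar m$ exceeds a sufficiently large constant, then*

$$
Nt_N(p)\le C\big(\bar m^{-3/2}+\gamma_N^{-1}\big)V_N(p).
$$

*Proof.* Write $\gamma=\gamma_N$. Under $\mathbb P_j$, split $I_p$ into two independent halves. If $I_p\in[y,y+1]$, one half deviates from its mean by at least $(|y-j\kappa|-C)/2$. Apply Chebyshev's inequality to that half and the concentration bound (17) to the other. This gives

$$
\mathbb P_j(I_p\in[y,y+1])\le\frac C{\sqrt{j+1}}\Big(1+\frac{(y-j\kappa)^2}{j+1}\Big)^{-1}.
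$$

Let $\gamma/2-1\le y\le\gamma$. The terms with $y/(2\kappa)\le j\le2y/\kappa$ sum to $O(\bar m^{-1/2}+u^{-1})$, and the others sum to $O(\bar m^{-1/2})$. Using (2) for the strings with $I_p\le\gamma/2$, we obtain

$$
Nt_N\le\sum_{x:\,I_p(x)\le\gamma}p(x)e^{I_p(x)-\gamma}\le\frac C\theta\big(\bar m^{-1/2}+u^{-1}\big).
$$

By Markov's inequality, $\mathbb P_j(I_p<\gamma)\ge1/2$ for $j\le\gamma/(4\kappa)$. Hence $V_N\ge c\bar m/\theta$, and the lemma follows. ∎

## 6 Achievability

### 6.1 Matching the mean length

**Threshold design.** Fix $\delta>0$. Choose a continuous function $w:\Omega\to(0,1]$, equal to $1$ outside a compact set, such that $w>e^{-b}$ everywhere and $\int w\,d\omega\le B_k+\delta$. Give each source the weight $w(\sigma_N(p))$, or $1$ if its shape is undefined. Let $S'$ be the resulting Minimum Rank code.

Call $p$ *deficient* if $p(S')<V_N(p)$. Raise the weight of every deficient source to $1$, and let $S\supseteq S'$ be the new code. Then $p(S)\ge V_N(p)$ for every $p\in\mathcal P$. It remains to bound $|S|$.

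**Mean length analysis.** We show that a regular sequence of sources is eventually not deficient. Let its limiting shape be $\sigma$ and its phase $\tau$, and put

$$
g(Y)=|Y|^2/2+\log\big(w(\sigma)\Gamma_\tau/\Gamma_0\big).
$$

Since $\inf w>0$, Lemma 2(d) and (10) show that $S'$ contains every string with $s\le-C$, for a suitable $C$. Fix $K,\xi>0$. By (12), for large $N$ it also contains every string with $|Y|\le K$ and $s<g(Y)-\xi$, with $\hat p$ as the witnessing source when $s>-C$.

We have $V_N(p)\le p\{s\le0\}$. So Lemma 2(a) and (c) give, for all $K$ outside a countable set,

$$
\liminf H\big(p(S')-V_N(p)\big)\ge\int_{|Y|\le K}(g-\xi)\varphi\,d\lambda_\tau-C\int_{|Y|>K}\varphi\,d\lambda_\tau.
$$

Let $K\to\infty$ and $\xi\to0$. By Lemma 6, the right side tends to

$$
\int g\varphi\,d\lambda_\tau\ge\Gamma_\tau\big(\log w(\sigma)+b\big)>0.
$$

**Dictionary size.** Let $x\in S$ be regular, with limiting shape $\sigma$ and $r(x)/N\to\rho>0$. A source witnessing $x\in S$ has $r_p(x)<N$. By Lemma 3 and (8), this source is regular with the same limiting shape. It is therefore not deficient, and so $\rho\le w(\sigma)$. Since $S\subseteq U_N$, Lemma 5 yields

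$$
\limsup\frac{|S|}{N\Lambda}\le\int w\,d\omega\le B_k+\delta.
$$

This proves the upper bound on $N^*(0)$ in Theorem 1.

### 6.2 Allowing a relative loss

Let $m_0=C_1\eta^{-2/3}$, where $C_1$ is a large constant, and let $w(m)=\min\{1,(m_0/m)^k\}$. Give the source $p$ the weight $w(\bar m)$, where $\bar m=\gamma_N/u\le CL$. Let $S$ be the resulting code.

If $p$ witnesses $x\in S$, then $I_p(x)\le\gamma_N$. Thus $m(x)\le\bar m$, and $r(x)<w(m(x))N$. Apply (5) for each $m\le CL$, with $\lceil w(m)N\rceil$ in place of $N$:

$$
|S|\le kN+CN\sum_{m\ge1}m^{(d-1)/2}w(m)\le CNm_0^{k/2}.
$$

This is $O(N\eta^{-k/3})$.

A source with $\bar m\le m_0$ suffers no loss. Suppose $\bar m>m_0$. Then $u\le L/4$, and $w(\bar m)\ge cL^{-k}$. For $w(\bar m)N\le j\le N$, (2) therefore gives $\gamma_j\ge L/2$, and so $\gamma_j/u\ge\bar m/3$. Applying Lemma 7 to each such $j$,

$$
\frac{V_N(p)-p(S)}{V_N(p)}\le\sum_{j=\lceil w(\bar m)N\rceil+1}^N\frac{t_j}{V_N}\le C\Big(\bar m^{-3/2}+\frac1L\Big)\log\frac{\bar m}{m_0}\le C\Big(m_0^{-3/2}+\frac{\log L}L\Big).
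$$

This is at most $\eta$ when $C_1$ and $C_0$ are large enough, which proves the upper bound in Theorem 2.

## 7 Converse

### 7.1 Matching the mean length

Let $S$ attain $N^*(0)$. By (5), $|S|\le CN\Lambda$. For every source, $p(S)\ge V_N(p)\ge p\{s<0\}$, and hence

$$
\sum_{x\in S,\ s\ge0}p(x)\ \ge\sum_{x\notin S,\ s<0}p(x). \tag{18}
$$

Choose a continuous $\chi:\Omega\to[0,1]$ with compact support, and put $w=\chi e^{-b}$. Multiply (18) by $NHw/\Gamma_0$, with $w$ and $\Gamma_0$ evaluated at $\sigma_N(p)$, and integrate against $\mu_N$.

**Localization.** Fix $K>1$, and call a pair $(x,p)$ *local* if $|Y|\le K$ and $|s|\le K^2+K$. On the right of (18) we drop all other pairs. On the left, the other pairs fall into four classes. We bound their contributions using $NHp(x)\le Ce^{-s}$, which follows from (13).

1. Pairs with $s>\log^2L$ contribute at most $C|S|\Lambda e^{-\log^2L}=o(N\Lambda)$.
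2. Pairs with $s\le\log^2L$ and $|Y|>\log L$ contribute $o(N\Lambda)$, by Lemma 2(a).
3. Pairs with $x\in\mathcal W_p$, $|Y|>K$ and $s\le|Y|^2+K$ contribute at most $Ce^{-K}N\Lambda$, by Lemma 2(b).
4. Pairs with $x\in\mathcal W_p$ and $s>|Y|^2+K$ contribute at most $Ce^{-K}|S|$, by Lemma 4(b).

Let $F_+(x)$ and $F_-(x)$ be the integrals of $NHp(x)w/\Gamma_0$ against $\mu_N$ over the local pairs with $s\ge0$ and $s<0$, respectively. We have shown that

$$
\sum_{x\in S}F_+(x)\ge\sum_{x\notin S}F_-(x)-(Ce^{-K}+o(1))N\Lambda.
$$

Adding $\sum_{x\in S}(1-F_+(x))$ to both sides gives a bound that no longer involves $S$:

$$
|S|\ge\sum_x\min\{1-F_+(x),F_-(x)\}-(Ce^{-K}+o(1))N\Lambda. \tag{19}
$$

**Evaluation.** The summand in (19) vanishes unless $x$ belongs to a local pair. By (8) and (13), such strings have shape and normalized rank in a compact subset of $\Omega\times(0,\infty)$. By Lemma 4(b), the summand is bounded for fixed $K$.

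Let $x$ be regular with $r(x)/N\to\rho>0$. For sources in the support of $\mu_N$ with bounded $\Delta$, (10) and Lemma 3 give

$$
s=\Delta+\log\rho+o(1),\qquad NHp(x)/\Gamma_0\sim e^{-\Delta}/\rho.
$$

By Lemma 4(a), for almost every limit $(\sigma,\rho)$,

$$
F_\pm(x)\to\frac w\rho\,\mathbb P\big(\pm(G+\log\rho)>0,\ \ 2G\le K^2,\ \ |G+\log\rho|\le K^2+K\big).
$$

Apply Lemma 5 to (19), and then let $K\to\infty$. With $f_\pm=\frac w\rho\mathbb P(\pm(G+\log\rho)>0)$, we obtain

$$
\liminf\frac{|S|}{N\Lambda}\ge\int_\Omega\int_0^\infty\min\{1-f_+,f_-\}\,d\rho\,d\omega.
$$

Dominated convergence justifies the limit in $K$. The integrands vanish for $\rho>1$, they lie between $-f_+$ and $1$ for $\rho<1$, and $\int_0^1f_+\,d\rho=wb$.

Since $f_++f_-=w/\rho$ almost everywhere, the minimum equals $1-f_+$ for $\rho<w$ and $f_-$ for $\rho>w$. For $w>0$ the inner integral is therefore

$$
w-w\,\mathbb E(G+\log w)^++w\,\mathbb E(G+\log w)^-=w(1-b-\log w)=w(1-\log\chi)\ge w.
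$$

For $w=0$ it is zero. Letting $\chi$ increase to $1$ and using (14) gives $\liminf N^*(0)/(N\Lambda)\ge B_k$. This completes the proof of Theorem 1. ∎

### 7.2 Allowing a relative loss

Let $S$ attain $N^*(\eta)$. As $p_0\to1$ we have $V_N(p)\to N$, so $|S|\ge(1-\eta)N\ge N/2$. We may therefore assume that $\eta$ is below a small constant. We may also assume that $\eta\ge(\log L)/L$ and $|S|\le NL^k$.

We show that every integer $m\in[\eta^{-2/3}/2,\eta^{-2/3}]$ satisfies

$$
|S\cap\mathcal A_m|\ge cNm^{(d-1)/2}. \tag{20}
$$

The sets $\mathcal A_m$ are disjoint, so summing (20) over $m$ proves the lower bound in Theorem 2.

Let $q$ be a distribution on the nonzero letters with all $q_i\ge1/(2d)$. By continuity, we can choose $\theta\le1/2$ so that the source $p=(1-\theta,\theta q)$ and the threshold $\gamma=m\kappa$ satisfy

$$
\frac{e^\gamma}{\theta\sqrt m}=\frac N{C_2}, \tag{21}
$$

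where the constant $C_2$ is fixed below. Then $u\asymp L/m$, so $u\ge cL^{1/3}$ and $u^2/m\ge c\log^2L$. By (16),

$$
\sum_{j<m}\mathbb P_j(I_p>\gamma-\kappa/2)+\sum_{j>m}\mathbb P_j(I_p\le\gamma+\kappa/2)\le e^{-c\log^2L}. \tag{22}
$$

By (17) and (22), the number of strings with $I_p\le\gamma$ is at most

$$
\frac{e^\gamma}\theta\Big(\frac C{\sqrt m}+me^{-\kappa/2}+e^{-c\log^2L}\Big).
$$

This is at most $N$ when $C_2$ is large enough. Hence (15) and (22) give

$$
\theta V_N(p)\ge\theta\,p\{I_p\le\gamma\}\ge m+\tfrac12-C/\sqrt m.
$$

The sets $\mathcal A_j$ with $j<m$ contribute at most $m$ to $\theta p(S)$. Those with $j>m$ contribute at most $e^{-c\log^2L}+\theta|S|e^{-\gamma-\kappa/2}=o(m^{-1/2})$. Since $\eta m\le m^{-1/2}$, the condition $p(S)\ge(1-\eta)V_N(p)$ forces

$$
\mathbb P_m(S)\ge\tfrac12-C_3/\sqrt m. \tag{23}
$$

On $\mathcal A_m$, put $D_q(x)=\sum_{i\ge1}(n_i-mq_i)^2/m$. It depends only on the nonzero letters and has mean at most $1$. For $m\ge K^2$, (15) and (17) give

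$$
\mathbb P_m(I_p\le\gamma-K+D_q)\le\tfrac12-\frac{cK-C}{\sqrt m}.
$$

Fix $K$ with $cK-C\ge C_3+1$. The condition $m\ge K^2$ holds because $\eta$ is small. Subtracting the last inequality from (23) and using (21),

$$
\frac1{\sqrt m}\le\sum_{x\in S\cap\mathcal A_m}\theta e^{-\gamma+K-D_q(x)}=\frac{C_2e^K}{N\sqrt m}\sum_{x\in S\cap\mathcal A_m}e^{-D_q(x)}.
$$

Now average uniformly over $q$, which is a single point when $d=1$. For every $x$, the average of $e^{-D_q(x)}$ is at most $Cm^{-(d-1)/2}$. This proves (20), and with it Theorem 2. ∎

## 8 Conclusion

We found the asymptotic size of the smallest complete and proper dictionary that matches every Tunstall code of a given size, for memoryless sources on a fixed alphabet. On two or three letters, sources of vanishing entropy dominate, and the dimension of the model no longer gives the right order. Markov sources can approach zero entropy along several cycles at different rates, and the corresponding exponents for them remain to be determined.

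## References

[1] B. P. Tunstall, *Synthesis of noiseless compression codes*, Ph.D. dissertation, Georgia Institute of Technology, 1967.

[2] M. Drmota, Y. A. Reznik and W. Szpankowski, "Tunstall code, Khodak variations, and random walks," *IEEE Trans. Inf. Theory*, vol. 56, pp. 2928–2937, 2010.

[3] S. Janson, "Renewal theory in analysis of tries and strings: Extended abstract," *DMTCS Proc. AM* (AofA'10), pp. 415–426, 2010.

[4] J. Lawrence, "A new universal coding scheme for the binary memoryless source," *IEEE Trans. Inf. Theory*, vol. 23, pp. 466–472, 1977.

[5] R. Krichevsky and V. Trofimov, "The performance of universal encoding," *IEEE Trans. Inf. Theory*, vol. 27, pp. 199–207, 1981.

[6] T. Tjalkens and F. Willems, "A universal variable-to-fixed length source code based on Lawrence's algorithm," *IEEE Trans. Inf. Theory*, vol. 38, pp. 247–253, 1992.

[7] K. Visweswariah, S. R. Kulkarni and S. Verdú, "Universal variable-to-fixed length source codes," *IEEE Trans. Inf. Theory*, vol. 47, pp. 1461–1472, 2001.

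[8] N. Iri and O. Kosut, "Fundamental limits of universal variable-to-fixed length coding of parametric sources," arXiv:1706.07582, 2017.

[9] N. Iri, "Universal variable-to-fixed length lossy compression at finite blocklengths," arXiv:2211.12539, 2022.

[10] Q. Xie and A. R. Barron, "Minimax redundancy for the class of memoryless sources," *IEEE Trans. Inf. Theory*, vol. 43, pp. 646–657, 1997.

[11] Yu. M. Shtarkov, "Universal sequential coding of single messages," *Probl. Inf. Transm.*, vol. 23, no. 3, 1987.

[12] B. S. Clarke and A. R. Barron, "Jeffreys' prior is asymptotically least favorable under entropy risk," *J. Statist. Plann. Inference*, vol. 41, pp. 37–60, 1994.

[13] J. Rissanen, "Fisher information and stochastic complexity," *IEEE Trans. Inf. Theory*, vol. 42, pp. 40–47, 1996.

## Appendix A: Proof of Lemma 2

Put $\bar n=L/H$ and $l_*=\max_il_i$.

**(a)** For each length $n\le2\bar n$, Bernstein's inequality and (6) give $\mathbb P(|Y|>\log L)\le2ke^{-c\log^2L}$. After multiplication by $H$, these lengths contribute $O(Le^{-c\log^2L})$.

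For $n>2\bar n$, the condition $s\le\log^2L$ implies $I_p\le3nH/4$. The lower-tail inequality for sums of nonnegative variables, with $\sum_ip_il_i^2\le Hl_*$, bounds its probability by $e^{-nH/(32l_*)}$. These lengths contribute $O(l_*e^{-L/(16l_*)})$, which tends to zero by (6).

**(b), (c)** The affine map from count vectors to $(s,Y)$ sends $\mathbb Z^k$ to a translated lattice of covolume

$$
\mathsf v=H\bar n^{-d/2}\prod_{i=0}^dp_i^{-1/2}.
$$

To see this, pass first to the coordinates $n$ and $(n_i-np_i)_{i\ge1}$, which has determinant one. Replacing $n$ by $I_p$ contributes the factor $H$, and the normalization of $Y$ contributes the rest.

By (6) and (7), all lattice points in the window have $n\sim\bar n$ and $n_i\sim\bar np_i\ge cL^{2/3}$. In particular, they are count vectors of strings. Stirling's formula gives, uniformly in the window,

$$
H\,p(T_x)=(1+o(1))\,\mathsf v\,(2\pi)^{-d/2}e^{-(1+o(1))|Y|^2/2}. \tag{24}
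$$

It remains to describe the cells of the lattice. Let $e_0,\dots,e_d$ be the standard basis of $\mathbb Z^k$.

- For $k=2$ and fixed $n_1$, the variable $s$ runs through a progression of step $l_0\to0$. By (9), $Y=a_N(n_1-p_1\gamma/H+o(1))$ in the window. Also $\mathsf v=a_Nl_0$.
- For $k=3$, use the basis $e_0$ and $e_i-\lfloor l_i/l_0\rfloor e_0$, $i=1,2$. The images have $s$-coordinate at most $l_0\to0$ and $Y$-coordinate $O(\sqrt{u^3/L})\to0$. So the cell diameter tends to zero.
- For $k\ge4$, the standard basis gives cells of bounded diameter. Suppose $p$ is regular, and let $\tilde l$ be the limit of $l$. For each $\xi>0$ there is an integer vector $v$ with $0<\langle v,\tilde l\rangle<\xi$. The vectors $v$ and $e_i-\lfloor\tilde l_i/\langle v,\tilde l\rangle\rfloor v$ span $\mathbb R^k$, and their images eventually have length below $2\xi$. So the diameter of the Voronoi cells tends to zero.

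Bounded cells and (24) give (b). In the regular cases, (24) makes the sum in (c) a Riemann sum for the stated integral on every bounded set. Part (b) and the growth condition on $h$ control the tails.

**(d)** We have $He^{-\gamma}|\{s\le0\}|=H\sum_{s\le0}p(x)e^s$. Inside the window, apply (c) with $h=e^s\mathbf 1\{s\le0\}$. Strings with $|Y|>\log L$ are negligible by (a). Strings with $s<-\log^2L$ contribute at most $He^{-\log^2L}(1+\gamma/\theta)=o(1)$, by (2) and (6). The same argument applies to $\{s<0\}$. ∎

## Appendix B: Proof of Lemma 6

For $k\ge3$ there is equality. For $k=2$, put $\alpha=a^2/2$ and $\Theta=\sum_je^{-\alpha(j-\tau)^2}$. The distribution $e^{-\alpha(j-\tau)^2}/\Theta$ on $\mathbb Z$ has entropy $(1-\alpha\partial_\alpha)\log\Theta$, and the lemma says that this entropy is smallest at $\tau=0$. We may assume $0\le\tau\le1/2$. Below, $C(\alpha)$ denotes a factor that does not depend on $\tau$.

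Suppose $\alpha\le4$. Poisson summation and Jacobi's triple product give

$$
\Theta=C(\alpha)\prod_{n\ge1}D_n,\qquad D_n=1+2y_n\cos2\pi\tau+y_n^2,
$$

where $y_n=e^{-v_n}$ and $v_n=(2n-1)\pi^2/\alpha>2$. Up to terms independent of $\tau$, the $n$th factor contributes $\log D_n+v_n(1-y_n^2)/D_n$ to the entropy. This decreases in $D_n$ as long as $D_n\le v_n(1-y_n^2)$. That condition always holds, because $D_n\le(1+y_n)^2$ and $v_n\tanh(v_n/2)\ge1$. Each $D_n$ is largest at $\tau=0$, which proves the claim in this case.

Suppose $\alpha\ge4$. The triple product applied directly gives

$$
\Theta=C(\alpha)e^{-\alpha\tau^2}\prod_{n\ge1}\big(1+e^{-\alpha(2n-1-2\tau)}\big)\big(1+e^{-\alpha(2n-1+2\tau)}\big).
$$

Up to a term independent of $\tau$, the entropy is therefore

$$
\sum_{n\ge1}\big[f(\alpha(2n-1-2\tau))+f(\alpha(2n-1+2\tau))\big],\qquad f(z)=\log(1+e^{-z})+\frac z{1+e^z}.
$$

Since $f'(z)=-z/(4\cosh^2(z/2))$, the function $f$ is decreasing on $[0,\infty)$ and convex on $[2,\infty)$. By convexity, each bracket is at least its value at $\tau=0$, except possibly when $n=1$ and $\alpha(1-2\tau)<2$. In that case the first term alone is at least $f(2)>0.36$, while $2f(\alpha)\le2f(4)<0.19$. ∎
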